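\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CT}{\mathcal{C}_{\delta,\mathrm{T}}}
\newcommand{\Ke}{\mathcal{K}_{\infty,\mathrm{e}}}
\newcommand{\KT}{K_{\mathrm{TISSf}}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{Tunable Input-to-State Safety\\ by a Single Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety-critical controller should retain a guarantee when its input is
disturbed. The theorem of Alan, Taylor, He, Orosz, and Ames on tunable
input-to-state safe control barrier functions (TISSf-CBFs) supplies one: for
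bounded disturbances and a nondecreasing tuning function, controllers that obey
the barrier constraint keep an explicit enlargement of the safe set forward
invariant. This letter proves the theorem by multiplying a scalar differential
inequality by the positive part of its right-hand side and integrating once. The
proof uses no invariance theorem, comparison system, or exit time. The tuning
function and the inverse of the rate function need only be continuous. For
continuous tuning functions that are not monotone, the same calculation and a
scalar counterexample determine when the guarantee holds for all systems.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{afety} requirements are commonly expressed by asking that the
state never leave a given set. \emph{Control barrier functions} (CBFs) turn this
requirement into a pointwise constraint on the input \cite{ames}. When the input
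is disturbed, \emph{input-to-state safety} (ISSf) \cite{romdlony,kolathaya}
guarantees invariance of a larger set instead. Alan, Taylor, He, Orosz, and Ames
\cite{alan} introduced \emph{tunable} ISSf (TISSf), in which the robustifying
gain varies with the barrier function. Their main result,
\cite[Theorem~3]{alan}, has since been used in truck experiments \cite{truck}
and in design under input constraints \cite{li}.

The proof in \cite{alan} differentiates a modified barrier function, shows that
zero is a regular value of it, and applies Nagumo's theorem \cite{nagumo}. The
extension to input delay in \cite{molnar} also rests on Nagumo's theorem. A
second proof, given for additive uncertainty in \cite[Theorem~4]{pbf}, solves for
the level of the barrier function that bounds the enlarged set. It still needs a
regular value and a boundary criterion for invariance. Two general methods that
avoid boundary regularity can also be adapted to the problem. One is comparison
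with the minimal solution of a scalar equation \cite{konda}. The other is a
contradiction argument at an exit time, which is standard in stability and
barrier theory \cite{sontag,maghenem}; see \cite[Lemma~1]{kamaldar} for a recent
mean-value argument for undisturbed CBFs.

In this letter we prove \cite[Theorem~3]{alan} in full by a direct calculation.
We measure the violation of the enlarged constraint by a continuous function and
show that its square has integral zero along solutions that start in the
enlarged set. The only tool from analysis is integration by substitution.

The ingredients have precedents. The completion of the square is the one in
\cite{kolathaya,alan}. Multiplying by a function that vanishes where the desired
bound holds is Stampacchia's truncation method for maximum principles; see
\cite{brezis}. In the barrier literature, Lyapunov functions that vanish on the
safe set appear in \cite{xu}, and a positive part is combined with Gr\"onwall's
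inequality in \cite{bousias}. What is added here is the choice of multiplier:
the truncated right-hand side of the inequality itself. Its zero set is exactly
the set to be kept invariant, so one integration finishes the proof.

\section{Background and Motivation}\label{sec:background}

This section fixes the setting of \cite{alan}, states the theorem to be proved,
and recalls an example.

\subsection{Safety under Input Disturbances}

Let $\mb{f}:\R^n\to\R^n$ and $\mb{g}:\R^n\to\R^{n\times m}$ be locally
Lipschitz. A controller $\mb{k}:\R^n\to\R^m$ and a disturbance
$\mb{d}:\R_{\geq0}\to\R^m$ give the system:
\begin{equation}\label{eq:sys}
  \dot{\mb{x}}=\mb{f}(\mb{x})+\mb{g}(\mb{x})\big(\mb{k}(\mb{x})+\mb{d}(t)\big).
\end{equation}
Vector norms are Euclidean, and
$\|\mb{d}\|_\infty=\sup_{t\geq0}\|\mb{d}(t)\|$. A \emph{solution} is a locally
absolutely continuous function on an interval $[0,t_{\max})$ that satisfies
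\eqref{eq:sys} almost everywhere. This includes classical solutions and allows
discontinuous disturbances. A set is \emph{forward invariant} if every solution
that starts in it stays in it on $[0,t_{\max})$.

We use the substitution rule: if $p:\R\to\R$ is continuous and $y$ is absolutely
continuous on $[0,t]$, then:
\begin{equation}\label{eq:subst}
  \int_0^t p(y(s))\,\dot y(s)\,\mathrm{d}s=\int_{y(0)}^{y(t)}p(r)\,\mathrm{d}r.
\end{equation}
This is the fundamental theorem of calculus for $P\circ y$, where $P'=p$. The
composition is absolutely continuous because $P$ is continuously differentiable.

\subsection{Tunable Input-to-State Safety}

The safe set is $\C=\{\mb{x}:h(\mb{x})\geq0\}$, where $h:\R^n\to\R$ is
continuously differentiable. Its range $J\triangleq h(\R^n)$ is an interval. We
write $L_{\mb{f}}h=\frac{\partial h}{\partial\mb{x}}\mb{f}$ and
$L_{\mb{g}}h=\frac{\partial h}{\partial\mb{x}}\mb{g}$. The class $\Ke$ consists
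of the continuous increasing bijections of $\R$ that fix $0$.

Given a rate function $\alpha\in\Ke$ and a tuning function
$\epsilon:\R\to\R_{>0}$, let $\KT(\mb{x})$ be the set of $\mb{u}\in\R^m$ with:
\begin{equation}\label{eq:constraint}
  L_{\mb{f}}h(\mb{x})+L_{\mb{g}}h(\mb{x})\mb{u}\geq
  -\alpha(h(\mb{x}))+\frac{\|L_{\mb{g}}h(\mb{x})\|^2}{\epsilon(h(\mb{x}))}.
\end{equation}
For $\delta\geq0$, the enlarged safe set is:
\begin{equation}\label{eq:set}
  \CT\triangleq\left\{\mb{x}:
  h(\mb{x})-\alpha^{-1}\!\left(-\frac{\epsilon(h(\mb{x}))\delta^2}{4}\right)
  \geq0\right\}.
\end{equation}

\begin{definition}[\textit{TISSf-CBF} \cite{alan}]
Suppose that $\epsilon$ is continuously differentiable and that the gradient of
$h$ is nonzero wherever $h=0$. Then $h$ is a \emph{TISSf-CBF} with functions
$\alpha$ and $\epsilon$ if, at each $\mb{x}\in\R^n$, some $\mb{u}$ satisfies
\eqref{eq:constraint} strictly.
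\end{definition}

\begin{theorem}[{\cite[Theorem~3]{alan}}]\label{thm:source}
Let $h$ be a TISSf-CBF with functions $\alpha$ and $\epsilon$, and let
$\delta\geq0$. Assume that $\alpha^{-1}$ is continuously differentiable and that
$\epsilon'\geq0$ on $J$. If $\mb{k}$ is Lipschitz,
$\mb{k}(\mb{x})\in\KT(\mb{x})$ for all $\mb{x}\in\R^n$, and
$\|\mb{d}\|_\infty\leq\delta$, then $\CT$ is forward invariant for
\eqref{eq:sys}.
\end{theorem}

\begin{example}\label{ex:one}
The running example of \cite{alan} is:
\begin{equation*}
  \dot x_1=-x_2,\quad \dot x_2=u+d(t),\quad h(\mb{x})=x_1-x_2,
\end{equation*}
with $\alpha(r)=r$. Here $L_{\mb{g}}h=-1$. The feedback
$u=x_1-2x_2-1-1/\epsilon(h)$ makes the left-hand side of \eqref{eq:constraint}
equal to $-h+1+1/\epsilon(h)$. The constraint therefore holds for every positive
$\epsilon$, whereas Theorem~\ref{thm:source} covers only those that are
continuously differentiable and nondecreasing.
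\end{example}

\section{Main Result}\label{sec:main}

This section proves the following statement. It contains
Theorem~\ref{thm:source}, since $\epsilon'\geq0$ on the interval $J$ makes
$\epsilon$ nondecreasing there.

\begin{theorem}\label{thm:main}
Let $h$ be continuously differentiable, $\alpha\in\Ke$, and $\delta\geq0$. Let
$\epsilon:\R\to\R_{>0}$ be continuous, and nondecreasing on $J$. If
$\mb{k}(\mb{x})\in\KT(\mb{x})$ for all $\mb{x}\in\R^n$ and
$\|\mb{d}\|_\infty\leq\delta$, then $\CT$ is forward invariant for
\eqref{eq:sys}.
\end{theorem}

\begin{proof}
The function:
\begin{equation}\label{eq:p}
  p(r)\triangleq\max\left\{0,\,-\alpha(r)-\frac{\epsilon(r)\delta^2}{4}\right\}
\end{equation}
is continuous, and nonincreasing on $J$. As $\alpha$ is increasing,
\eqref{eq:set} says that $\mb{x}\in\CT$ exactly when $p(h(\mb{x}))=0$.

Let $y(t)=h(\mb{x}(t))$ along a solution with $\mb{x}(0)\in\CT$. From
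\eqref{eq:constraint} and
$\|L_{\mb{g}}h^\top+\epsilon(y)\mb{d}/2\|^2\geq0$ we have, almost everywhere:
\begin{equation}\label{eq:scalar}
\begin{split}
  \dot y&\geq-\alpha(y)+\frac{\|L_{\mb{g}}h\|^2}{\epsilon(y)}+L_{\mb{g}}h\,\mb{d}\\
        &\geq-\alpha(y)-\frac{\epsilon(y)\delta^2}{4}.
\end{split}
\end{equation}
The last expression equals $p(y)$ wherever $p(y)\neq0$. Multiplying by
$p(y)\geq0$ and integrating thus gives:
\begin{equation}\label{eq:chain}
\begin{split}
  \int_0^t p(y)^2\,\mathrm{d}s
  &\leq\int_0^t p(y)\,\dot y\,\mathrm{d}s
   =\int_{y(0)}^{y(t)}p(r)\,\mathrm{d}r\\
  &\leq p(y(0))\,\big(y(t)-y(0)\big)=0.
\end{split}
\end{equation}
The second inequality holds for either order of $y(0)$ and $y(t)$, because $p$
is nonincreasing on $J$. Hence the continuous function $p(y)$ is identically
zero, that is, $\mb{x}(t)\in\CT$ for all $t\in[0,t_{\max})$.
\end{proof}

\begin{remark}\label{rem:compare}
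The estimate \eqref{eq:scalar} is shared with the earlier proofs, and
\eqref{eq:chain} replaces everything after it. In \cite{alan}, the remaining
steps are to differentiate the function in \eqref{eq:set}, find the sign of the
chain-rule factor, evaluate the bound on the boundary, prove that the gradient
is nonzero there, and apply Nagumo's theorem. In \cite{pbf}, a scalar equation
for the boundary level replaces the first two steps, and the other three remain.
The route through \cite{konda} needs the existence of minimal solutions and a
comparison theorem for them, since $\alpha$ need not be Lipschitz.

The exit-time method is the closest competitor. It is also elementary, so the
saving over it is smaller. There one assumes a violation, constructs the last
earlier time at which the state was in the set, checks the sign of $\dot y$
between the two times, integrates, and contradicts monotonicity. The multiplier
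$p(y)$ makes that localization unnecessary, because it vanishes at all times
when the state is in the set.
\end{remark}

\begin{remark}\label{rem:weak}
Monotonicity serves only to show that $\int_{y(0)}^{y(t)}p\leq0$. When
$y(t)\leq y(0)$, this already follows from $p\geq0$. It is therefore enough to
assume:
\begin{equation}\label{eq:upper}
  a,b\in J,\quad a<b,\quad p(a)=0\quad\Longrightarrow\quad p(b)=0.
\end{equation}
This covers the weaker derivative condition of \cite[Remark~2]{alan}. That
condition says that $r-\alpha^{-1}(-\epsilon(r)\delta^2/4)$ has positive
derivative on $J$, and $p$ vanishes exactly where this function is nonnegative.
\end{remark}

Condition \eqref{eq:upper} with $J=\R$ is also necessary for a guarantee that
covers all systems.

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in\Ke$, $\delta\geq0$, and a continuous $\epsilon:\R\to\R_{>0}$. The
following are equivalent.
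\begin{enumerate}
\item[(i)] The set
$Z\triangleq\{r\in\R:\alpha(r)+\epsilon(r)\delta^2/4\geq0\}$ is an interval.
\item[(ii)] The set $\CT$ is forward invariant for every system \eqref{eq:sys}
and every continuously differentiable $h$ such that
$\|\mb{d}\|_\infty\leq\delta$ and $\mb{k}(\mb{x})\in\KT(\mb{x})$ for all
$\mb{x}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $Z$ is the zero set of $p$ and contains $[0,\infty)$. If it is an
interval, then \eqref{eq:upper} holds, and Remark~\ref{rem:weak} gives (ii).

Otherwise, pick $a<b$ with $a\in Z$ and $b\notin Z$. Take $n=m=1$, $h(x)=x$,
$g=1$, and $k=d=0$, so that $\CT=Z$. Let
$q=\max\{1,1/\epsilon-\alpha\}$, and let $f$ interpolate linearly between the
values $f(j)=1+\max_{[j-1,j+1]}q$ at the integers $j$. Then $f$ is locally
Lipschitz and $f>q$, so \eqref{eq:constraint} holds everywhere with $u=0$. The
solution from $a$ has $\dot x>1$ and therefore reaches $b\notin\CT$. Thus (ii)
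fails.
\end{proof}

\begin{example}
In Example~\ref{ex:one}, take $\delta=2$ and $\epsilon(r)=1+|r|/2$, which is
neither differentiable nor monotone. Then $Z=\{r:r+1+|r|/2\geq0\}=[-2,\infty)$.
By Theorem~\ref{thm:sharp}, the half-plane $x_1-x_2\geq-2$ is forward invariant
whenever $\|d\|_\infty\leq2$.
\end{example}

\section{Nonsmooth Tuning for Automated Trucks}\label{sec:truck}

The truck in \cite{alan} has speed $v$ and follows, at distance $D$, a vehicle
with speed $v_{\rm L}$ and acceleration $a_{\rm L}$:
\begin{equation*}
  \dot D=v_{\rm L}-v,\quad \dot v=u+d(t),\quad \dot v_{\rm L}=a_{\rm L}(t).
\end{equation*}
The barrier function is $h=D-\hat h(v,v_{\rm L})$ for a polynomial $\hat h$, and
$\alpha(r)=r$. The drift depends on time through $a_{\rm L}$. This does not
affect the proof of Theorem~\ref{thm:main}, which uses the dynamics only through
\eqref{eq:scalar} along one solution.

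Given a nominal controller $k_0(t,\mb{x})$ and positive constants
$\epsilon_{\min}$, $\epsilon_0$, and $\lambda$, apply the input:
\begin{equation*}
  u=k_0-\frac{1}{\epsilon(h)}\frac{\partial\hat h}{\partial v},\qquad
  \epsilon(r)=\max\{\epsilon_{\min},\,\epsilon_0\mathrm{e}^{\lambda r}\}.
\end{equation*}
This is the design of \cite{alan} with the gain $1/\epsilon$ capped. The cap
gives $\epsilon$ a corner, which Theorem~\ref{thm:source} excludes and
Theorem~\ref{thm:main} allows.

Assume that the input is not saturated, that $\|d\|_\infty\leq\delta$, and that
$L_{\mb{f}}h+L_{\mb{g}}h\,k_0\geq-h$ along the resulting solution. Since
$L_{\mb{g}}h=-\partial\hat h/\partial v$, the input satisfies
\eqref{eq:constraint} along that solution. Hence the inequality
$h+\epsilon(h)\delta^2/4\geq0$, if it holds initially, holds for as long as the
solution exists.

\section{Conclusion}\label{sec:conclusion}

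We proved the TISSf theorem of \cite{alan} by completing a square and
integrating once. The proof does not use differentiability of $\epsilon$ or
$\alpha^{-1}$, strict feasibility of the constraint, a regular boundary, or
uniqueness of solutions. For a continuous tuning function, the guarantee holds
for all systems exactly when the set on which $\alpha+\epsilon\delta^2/4$ is
nonnegative is an interval.

\end{document}
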